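# Chaos and Traps in Event-Triggered Control: Periodic Checking Can Undo the Savings of Continuous Triggering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Continuous event-triggered control (CETC) is implemented by checking its triggering condition with a small period $h$. We show that the resulting periodic ETC (PETC) can generate entirely different long-run traffic, however small $h$ is. For every $L>1$ we construct an open set of exponentially stable planar single-input loops, with a quadratic triggering condition that is piecewise constant in the time since the last sample. Under CETC, almost every trajectory has an average inter-sample time of at least $L\tau^*$, where $\tau^*$ is the inter-sample time of one unstable pattern. Under PETC, for every sufficiently small $h$, almost every trajectory ends with all its inter-sample times within $22h$ of $\tau^*$. For the classical relative-threshold rule, we obtain an arbitrarily large loss in the robust limit average, on an open set of two-input loops, caused by a set of initial directions of measure $O(h)$. A worst-case lower bound does survive periodic checking, and the first construction attains it almost everywhere.

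## I. INTRODUCTION

Event-triggered control (ETC) in the form of [1] requires a condition on the state to be monitored continuously. A digital sensor can only evaluate it periodically, which gives the PETC of [2]. The two are usually regarded as interchangeable when the checking period $h$ is small, and for stability there are results that support this view [2], [3]. The purpose of ETC, however, is to save transmissions. It is therefore important to know whether the savings carry over too.

Work on ETC traffic has followed two lines. One describes the asymptotics of inter-sample times through a map on the directions of the state [4]–[6]. The other computes the smallest average inter-sample time of PETC from finite-state abstractions, and proves robustness to model errors at a fixed $h$ [7]. Gleizer and Mazo [8] joined the two. They showed that traffic can be chaotic, and observed that a worst-case average may come from an unstable pattern that almost no trajectory follows. They therefore introduced *robust* limit metrics, which discard such patterns, and gave a method to bound them for PETC.

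It is natural to try to extend this method to CETC by letting $h\to0$, or to certify a PETC implementation by analyzing its CETC design. One difference between the two is already known: a stable CETC pattern can become unstable under PETC for all small $h$ [8, Remark 4]. That effect leaves the inter-sample times close to their CETC value, so it is compatible with convergence of the averages.

The present work shows that neither extension is possible in general, because periodic checking can bring the discarded patterns back. Our contributions are the following.

1. We identify what survives as $h\to0$: a worst-case lower bound, and the averages of trajectories attracted to stable cycles away from discontinuities (Prop. 1).
2. We give explicit conditions under which an *unstable* stationary pattern of a planar CETC loop becomes a trap of the PETC for *every* small $h$ (Prop. 2).
3. For the rule of [1], with any sufficiently small threshold and a maximum inter-sample time, such a trap can reduce the robust limit average by an arbitrary factor (Theorem 2).
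4. When the CETC traffic is chaotic, the trap can capture *almost every* trajectory, again with an arbitrary loss (Theorem 3). This is the main result. It uses a triggering condition that depends on the elapsed time, as the framework of [8] allows.

The last two results hold on open sets of loops.

Related effects are known in other settings. Quantized feedback creates small chaotic attractors [9], [10], and our traps are of this kind, with time as the quantized variable. Round-off can stabilize unstable orbits and make simulated chaos collapse [11], [12]. The closest result we know is that of Blank and Keller [13], where small random perturbations localize the invariant measure of a piecewise expanding map with a periodic turning point. Here the perturbation is the one imposed by PETC, and no such coincidence is needed. To our knowledge, it had not been shown that the typical average inter-sample time of PETC can fail to converge to that of CETC.

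This paper is organized as follows: §II recalls expanding maps, and §III formulates the problem. Traps are studied in §IV, and the main result is proved in §V. Conclusions are in §VI, and two longer proofs are in the Appendix.

## II. MATHEMATICAL PRELIMINARIES

We write $|J|$ for the length of an interval, and $F(c\pm)$ for one-sided limits. As in [8], an *o-line* is a line through the origin, and GES stands for globally exponentially stable. Unless another measure is named, "almost every" refers to Lebesgue measure.

We use the following classical result.

**Theorem 1** ([14], [15]; see also [16]). *Let $F$ map a compact interval into itself. Assume that $F$ is $C^2$ up to the ends of each of finitely many subintervals, and that $\inf|F'|>1$. Then $F$ has finitely many ergodic absolutely continuous invariant probability measures. Each is equivalent to Lebesgue measure on its support, which is a finite union of nondegenerate closed intervals. The orbit of almost every point enters one of these supports.*

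We call these sets the *ergodic supports* of $F$. Distinct ones have disjoint interiors. If $J$ is an interval in an ergodic support $S$, then $S$ contains the closure of the image of $J$, discontinuity points being left out. We denote this closure by $F[J]$. By ergodicity, a forward-invariant set that meets $S$ in positive measure contains almost all of $S$.

## III. EVENT-TRIGGERED CONTROL AND ITS TRAFFIC

Consider the sample-and-hold loop
$$\dot\xi(t)=A\xi(t)+BK\hat\xi(t),\qquad \hat\xi(t)=\xi(t_i)\ \text{ for } t\in[t_i,t_{i+1}).$$
Between samples, $\xi(t_i+s)=M(s)\xi(t_i)$, where $M(s)=e^{As}+\int_0^se^{At}dt\,BK$. An event is called for at elapsed time $s$ if
$$\begin{bmatrix}\xi\\ \hat\xi\end{bmatrix}^{\mathsf T}Q(s)\begin{bmatrix}\xi\\ \hat\xi\end{bmatrix}>0\quad\text{or}\quad s\ge\bar\tau. \tag{1}$$

We take $Q$ constant on each of finitely many open intervals, and zero at the switching instants between them. Multiplying $Q$ by a smooth function that vanishes at those instants and is positive elsewhere changes no event. These conditions therefore belong to the differentiable class of [8]. An *open set of loops* is an open set of the data: $A$, $B$, $K$, $\bar\tau$, the switching instants, and the values of $Q$ on the intervals.

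For a sampled state $x$, let $\tau_0(x)$ be the infimum of the $s>0$ that satisfy (1). This is CETC. For $h>0$, let $\tau_h(x)$ be the first such $s$ in $h\mathbb N$. This is PETC. The samples and inter-sample times obey
$$x_{i+1}=M(y_i)x_i,\qquad y_i=\tau_h(x_i).$$
By homogeneity, this recursion acts on o-lines.

### A. Limit metrics

For $h\ge0$, define
$$\mathrm{Avg}_h(x_0)=\liminf_{N\to\infty}\frac1N\sum_{i<N}y_i,\qquad \mathrm{ILA}_h=\inf_{x\ne0}\mathrm{Avg}_h(x),\qquad \mathrm{RobILA}_h=\operatorname*{ess\,inf}_{x}\mathrm{Avg}_h(x).$$
In [8], the robust metric of PETC is defined by removing unstable behaviors, with the aim of ignoring null sets of initial states. The essential infimum expresses this aim for both PETC and CETC.

Discontinuities of $\tau_0$ require some care. Let $\Gamma$ be the compact set of all limits of pairs $(x_j,\tau_{h_j}(x_j))$, where the $x_j$ are o-lines, $h_j\ge0$ and $h_j\to0$. An o-line $x$ is *unambiguous* if $(x,s)\in\Gamma$ only for $s=\tau_0(x)$. A *generalized run* is a sequence $(x_i,y_i)\in\Gamma$ with $x_{i+1}=M(y_i)x_i$. Let $\mathrm{ILA}_\Gamma$ be the infimum of the lower limit averages of generalized runs. It equals $\mathrm{ILA}_0$ when all o-lines are unambiguous.

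**Proposition 1.** *Assume $M(s)x\neq0$ for all $(x,s)\in\Gamma$. Then:*

*(i) $\liminf_{h\to0}\mathrm{ILA}_h\ge\mathrm{ILA}_\Gamma$.*

*(ii) Suppose that the CETC orbit of $x$ converges to an asymptotically stable cycle of o-lines, and that the orbit and a neighborhood of the cycle consist of unambiguous o-lines. Then $\mathrm{Avg}_h(x)\to\mathrm{Avg}_0(x)$ as $h\to0$.*

*Proof.* (i) Take $h_j\to0$ and PETC runs whose averages over $N_j\to\infty$ samples tend to the left-hand side. The empirical measures of their first $N_j$ shifts have a weak limit point. It is shift-invariant and supported on generalized runs, and the mean of $y_0$ under it is the left-hand side. By Birkhoff's theorem, some generalized run has an average no larger than this mean.

(ii) The cycle has arbitrarily small compact neighborhoods that the CETC map sends into their interiors. On these neighborhoods, $\tau_h\to\tau_0$ uniformly, so they are forward invariant under PETC for small $h$. The PETC orbit of $x$ enters them because it follows the CETC orbit for any fixed number of samples. ∎

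### B. Problem statement

Proposition 1(i) implies $\liminf_{h\to0}\mathrm{RobILA}_h\ge\mathrm{ILA}_\Gamma$. This bound counts all the exceptional patterns that a robust metric is meant to discard.

**Problem Statement.** Determine whether $\mathrm{ILA}_\Gamma$ can be replaced in this bound by $\mathrm{RobILA}_0$, or by a fixed fraction of it, at least for generic loops or for most initial states.

## IV. QUALITATIVE ANALYSIS: TRAPS NEAR UNSTABLE O-LINES

From now on the plant is planar. Let $u$ be a local coordinate on the o-lines, and let $\varphi(s,u)$ be the action of $M(s)$ in this coordinate. The CETC and PETC maps are
$$g(u)=\varphi(\tau_0(u),u),\qquad F(u)=\varphi(\tau_h(u),u).$$

A fixed point $u^*$ of $g$ is *regular* if, on a neighborhood of it, $\tau_0$ is $C^2$ and
$$\tau_h=h(\lfloor\tau_0/h\rfloor+1)\quad\text{for all small } h.$$
This is the case at a transversal first crossing of the threshold, preceded by no tangency. Put $\tau^*=\tau_0(u^*)$. The fixed point has two multipliers,
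$$b=g'(u^*),\qquad d=\partial_u\varphi(\tau^*,u^*).$$
The first governs CETC. The second governs PETC between two discontinuities, where the inter-sample time is constant.

### A. A trapping criterion

**Proposition 2.** *Let $u^*$ be regular, with $b>1$. Suppose that*

*(i) $|d|<1$ and $b<2-d$, or*

*(ii) $b<d(3-d)/2$.*

*Then, for every sufficiently small $h$, some nondegenerate interval within $O(h)$ of $u^*$ is mapped into itself by $F$. In case (i), $\tau_h$ is constant on this interval.*

We call such an interval a *trap*.

*Proof.* In both cases $b\ne d$. Since $b-d=\partial_s\varphi\cdot\tau_0'$, we have $\tau_0'(u^*)\neq0$, and we may use the coordinate $z=\tau_0(u)/h$. Put $z^*=\tau^*/h$. By Taylor's formula, uniformly for bounded $z-z^*$, the PETC map is
$$z\mapsto z^*+b(z-z^*)+(b-d)(\lfloor z\rfloor+1-z)+O(h).$$
Choose an integer $k$, and put $v=z-k$ and $\theta=(b-1)(k-z^*)$. Up to $O(h)$, the map becomes
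$$v\mapsto\begin{cases}\theta+dv,&-1\le v<0,\\ \theta+dv-(d-b),&0\le v<1.\end{cases}$$
Whatever $h$ is, the choice of $k$ places $\theta$ within $(b-1)/2$ of any prescribed number.

In case (i), prescribe $-(1-d)/2$. The first branch is a contraction, and its fixed point lies within $\frac{b-1}{2(1-d)}<\frac12$ of $-\frac12$. A small interval of fixed radius around that point is a trap.

In case (ii), we have $1<b<d<2$. Put $\beta=d-b\in(0,1)$ and prescribe $\beta/2$. The hypothesis is equivalent to $(b-1)/2<\beta/d-\beta/2$. Hence
$$\beta-\beta/d<\theta<\beta/d,$$
with margins independent of $h$. These inequalities say that $[\theta-\beta,\theta]$ is mapped into itself, and that its two ends are mapped to its interior. For a small fixed $\eta>0$, the larger interval $[\theta-\beta-\eta,\theta+\eta]$ is therefore also mapped into $[\theta-\beta,\theta]$. This margin absorbs the $O(h)$ error. ∎

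### B. The relative-threshold rule

Traps occur for the most common triggering condition.

**Theorem 2.** *Let $L>1$, and consider the rule $|\xi-\hat\xi|>\sigma|\xi|$ with a maximum inter-sample time $\bar\tau$. For every sufficiently small $\sigma>0$ there is a nonempty open set of data $(A,B,K,\bar\tau)$, with two states and two inputs, for which the following hold.*

*(i) The CETC loop is GES, and so is the PETC loop for all small $h$.*

*(ii) Under CETC, one o-line is fixed and has inter-sample time $\tau^*\le\bar\tau/L$. From every other o-line, the inter-sample times are eventually equal to $\bar\tau$.*

*(iii) For all small $h$, the PETC loop has an open cone of initial states that share one constant inter-sample time $\tau^*+O(h)$.*

*Moreover, $\mathrm{RobILA}_0=\bar\tau$, while $\lim_{h\to0}\mathrm{RobILA}_h=\tau^*$.*

The proof is in Appendix A. The pattern in (iii) is stable in the sense of [8], so it also counts toward the robust metric as defined there.

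In this example, the affected initial directions have measure $O(h)$. Proposition 1(ii) explains why: all other CETC trajectories converge to a stable pattern. Chaotic trajectories have no such protection, because they keep returning near their unstable patterns.

## V. QUANTITATIVE ANALYSIS: THE COLLAPSE OF CHAOTIC TRAFFIC

**Theorem 3.** *For every $L>1$ there is a nonempty open set of loops with two states, one input, and a piecewise constant triggering matrix $Q(s)$, with the following property. Each loop in it has an unstable regular fixed o-line, with inter-sample time $\tau^*$, and a number $h_0>0$, such that:*

*(i) The loop is GES for all $0\le h<h_0$.*

*(ii) Under CETC, the average inter-sample times of almost all trajectories converge to one constant, which is at least $L\tau^*$. Moreover, $\mathrm{ILA}_0=\mathrm{ILA}_\Gamma=\tau^*$.*

*(iii) Under PETC, for every $h\in(0,h_0)$ and almost every initial state,*
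$$|y_i-\tau^*|\le22h\quad\text{for all sufficiently large } i.$$

Thus the bound of Prop. 1(i) is attained in the limit, by almost every trajectory.

The existence of a trap is not enough to prove this. The PETC map has of the order of $1/h$ discontinuities, and they could produce other attractors that avoid the trap. Most of the proof consists in excluding them, for all small $h$.

### A. Construction

Fix an odd $n\ge3$ with $n\pi-1>250L(\pi+1)$, and put $\Lambda=10^5$. Choose $\vartheta>0$ and $\gamma$ such that
$$\gamma(1+e^{\pi\vartheta})=\tfrac49,\qquad \gamma(1+e^{n\pi\vartheta})=1-\tfrac1\Lambda. \tag{2}$$
This is possible because the ratio of the two left-hand sides goes from $1$ to $\infty$ as $\vartheta$ goes from $0$ to $\infty$. Note that $0<\gamma<2/9$. The plant is a damped oscillator:
$$A=\begin{bmatrix}-\vartheta&-1\\1&-\vartheta\end{bmatrix},\qquad B=\begin{bmatrix}\vartheta\\-1\end{bmatrix},\qquad K=\begin{bmatrix}\gamma&0\end{bmatrix},\qquad\bar\tau=(n+1)\pi.$$
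With $G=\operatorname{diag}(\gamma,0)$ we have $BK=-AG$, so $M(s)=G+e^{As}(I-G)$.

Events are enabled in three short windows, indexed by $\nu\in\{0,+,-\}$. Window $\nu$ lies near the time $j_\nu\pi$. It is designed to produce an affine map $g_\nu(w)=\alpha_\nu w+\beta_\nu$ on an interval $R_\nu$, where $w$ is a rescaled direction defined in §V-B.

| $\nu$ | $j_\nu$ | $D_\nu$ | $g_\nu(w)$ | $R_\nu$ |
|---|---|---|---|---|
| $0$ | $1$ | $1.8$ | $1.05\,w$ | $[-1,\,1]$ |
| $+$ | $n$ | $\Lambda$ | $16(w-1.04)$ | $[0.99,\,1.1]$ |
| $-$ | $n$ | $\Lambda$ | $16(w+1.04)$ | $[-1.1,\,-0.99]$ |

Let $\kappa>0$ be small, and put $\delta=10^{-4}$ and $T_\nu(w)=g_\nu(w)/D_\nu-w$. Window $\nu$ consists of the times
$$s=j_\nu\pi+\frac{\kappa t}{1-\gamma},\qquad t\in\operatorname{int}T_\nu(R_\nu). \tag{3}$$
The windows are disjoint. In window $\nu$, the quadratic condition is
$$\ell_\nu\cdot(\kappa\delta\hat\xi_1-\ell_\nu)>0,\qquad \ell_\nu=-D_\nu e^{j_\nu\pi\vartheta}\xi_2-\alpha_\nu\hat\xi_2-\kappa\beta_\nu\hat\xi_1. \tag{4}$$
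Outside the windows, $Q=-I$.

### B. The sample maps

Represent o-lines by $x=(1,\kappa w)$. In the coordinate $w$, write $g$ for the CETC map and $F$ for the sample map with checking period $h$. Thus $F=g$ when $h=0$. Put
$$\mathcal I=[-1.08,\,1.08],\qquad \Delta=(1-\gamma)h/\kappa.$$
The number $\Delta$ is the checking period in the time scale $t$ of (3).

**Lemma 1.** *Fix a sufficiently small $\kappa$. The following hold for all loops near the one above and all sufficiently small $h\ge0$.*

*(a) The loop is GES, $F(\mathcal I)\subseteq\mathcal I$, and every o-line but one eventually enters $\mathcal I$. Preimages of null sets are null.*

*(b) The interval $\mathcal I$ splits into three* branches *$I_-<I_0<I_+$, on which the corresponding windows trigger. The ends of $I_0$ are within $0.001$ of $\pm1$. On $I_\nu$, we have $|F-g_\nu|\le0.001$ and $|\tau_h-j_\nu\pi|<1$. On each branch, $g$ is continuous and piecewise $C^2$. Its slope is at least $1.04$ on $I_0$ and at least $15.9$ on $I_\pm$.*

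*(c) For $h>0$, the map $F$ is piecewise Möbius. Within each branch all its jumps are downward, $F\ge g$, and $F(c+)=g(c)$ at each jump point $c$. Furthermore:*

- *On $I_0$, the slope is at least $1.79$ and $F-g\le1.81\Delta$. The jumps have size between $1.79\Delta$ and $1.81\Delta$, and the jump points are at least $2.39\Delta$ apart.*
- *On $I_\pm$, the slope is at least $0.99\Lambda$. The jump points are at least $0.99\Delta$ apart, and every interval of length $1.01\Delta$ contains one.*

*(d) The map $g$ has a regular fixed point $w^*\in[-0.02,0.02]$ that satisfies Prop. 2(ii). On $I_0$, the function $\tau_0$ is Lipschitz with constant $0.42\,\kappa/(1-\gamma)$.*

The branch ends move slightly with $h$. On $I_\pm$, the symbol $g$ refers to the smooth continuation of the corresponding CETC branch. The proof of the lemma is a limit computation, given in Appendix B.

On each branch, $F$ is continuous apart from downward jumps, so it can pass upward through a level only continuously. Consequently, for $J=[x,y]$ within one branch,
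$$F[J]\supseteq[F(x+),F(y-)]\quad\text{whenever } F(x+)\le F(y-). \tag{5}$$

### C. Growth of intervals

**Lemma 2.** *Let $J$ be a nondegenerate interval in an ergodic support $S$ of $F$.*

*(a) If $J\subseteq I_0$ and $|J|\ge50\Delta$, then the interval in (5) is longer than $J$.*

*(b) If $J\subseteq I_\pm$ and $|J|\ge50\Delta$, then $S$ contains an interval of length $15|J|$.*

*(c) If $h>0$, $J\subseteq I_0$ and $|J|\ge1.5\Delta$, then $F[J]$ is an interval of length at least $1.5\Delta$.*

*(d) If $h>0$, $|J|\le\Delta/2$, and $J$ meets $\{|w|\ge0.95\}$, then $S$ contains an interval of length $1000|J|$.*

*Proof.* (a) The interval in (5) has length at least $1.04|J|-1.81\Delta>|J|$.

(b) For $h=0$ this follows from the slope of $g$. For $h>0$, take a jump point $c\in J$ within $1.01\Delta$ of the left end. By (5), $S\supseteq[g(c),g(y)]$. This interval has length at least $15.9(|J|-1.01\Delta)\ge15|J|$.

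(c) The claim is clear if $J$ has no interior jump point. At an interior jump point $c$, the two adjacent continuity pieces of $J$ have total length at least $1.5\Delta$. Their images therefore have total length above $1.81\Delta$. One image ends at $F(c-)$, and the other starts at $F(c+)<F(c-)$. Hence the two intersect and cover $[F(c+),F(c-)]$. This holds at every such $c$, which proves (c).

(d) Jump points and branch ends cut an interval of length at most $\Delta/2$ into at most four pieces. Keep the longest piece. If it lies in $I_0$, replace it by a subinterval of its image of the same length, and repeat.

For small $h$, we start with $|w|\ge0.949$. One step in $I_0$ gives $|w|\ge0.995$, and a second gives $|w|\ge1.04$. After at most three selections we thus hold a continuity piece in $I_\pm$ of length at least $|J|/64$. Its image has length at least $0.99\Lambda|J|/64>1000|J|$. ∎

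**Lemma 3.** *Let $h\ge0$. If an ergodic support $S$ has a component of length at least $500\Delta$, then $S\supseteq[-0.1,0.1]$.*

*Proof.* Let $J$ be a longest component, and put $\lambda=|J|$. By Lemma 2(b), each of $J\cap I_\pm$ is shorter than $\lambda/10$. By Lemma 2(a), $J$ is not contained in the closure of $I_0$. Hence $J\cap I_0$ has length at least $0.8\lambda$ and reaches an end of $I_0$. Suppose it reaches the right end $r$; the other case is symmetric.

By Lemma 2(a), $S$ contains an interval of length $0.8\lambda$ whose right end is $F(r-)\in[1.047,1.053]$. If $0.8\lambda\le0.04$, this interval lies in $I_+$. Lemma 2(b) then gives an interval of length $12\lambda$ in $S$, which is impossible.

Therefore $S\supseteq[1.013,1.047]$. By (5) and Lemma 1(b), $S\supseteq[-0.431,0.111]$. ∎

**Lemma 4.** *Let $h>0$. Every ergodic support $S$ has a component of length at least $1.5\Delta$.*

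*Proof.* Suppose that a longest component $J$ has length $\lambda<1.5\Delta$. By Lemma 2(d), $J\subset(-0.95,0.95)$, and so $F[J]\subset I_0$.

The component $J$ must have an interior jump point $c$, since otherwise its image would be longer. It has only one, by the spacing of the jump points. Put $E=[F(c+),F(c-)]$. The images of the two pieces of $J$ extend into $E$ from its two ends. They cannot cover $E$, because $|E|>\lambda$. Hence they are disjoint subintervals of $E$.

Since $|E|<2.39\Delta$, the interval $E$ contains at most one jump point. The second iterate of $F$ therefore cuts $J$ into at most three pieces. Their images have total length at least $1.79^2\lambda>3\lambda$. One of them is longer than $J$, a contradiction. ∎

### D. Proof of Theorem 3

Item (i) is part of Lemma 1(a). By the same statement, it suffices to consider initial o-lines in $\mathcal I$.

**Item (iii).** Let $S$ be an ergodic support of $F$, with $h>0$. Call a component *long* if its length is at least $1.5\Delta$. Long components exist by Lemma 4.

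Suppose that some long component is not contained in the closure of $I_0$. Lemma 2(d) gives an interval of length $500\Delta$ in $S$, and Lemma 3 gives $S\supseteq[-0.1,0.1]$. By Prop. 2 and Lemma 1(d), this interval contains a trap. The trap is forward invariant and has positive measure, so by ergodicity it contains almost all of $S$. This is impossible for small $h$, since the trap has length $O(h)$.

Thus all long components lie in the closure of $I_0$. By Lemma 2(c), their union is forward invariant up to finitely many points. By ergodicity, this union is all of $S$. Almost every orbit in $S$ therefore stays in $I_0$ forever.

On the other hand, if $w\in I_0$ and $|w-w^*|>50\Delta$, then
$$|F(w)-w^*|\ge1.04|w-w^*|-1.81\Delta\ge|w-w^*|+0.19\Delta,$$
so the orbit of $w$ leaves $I_0$. We conclude that $S\subseteq[w^*-50\Delta,\,w^*+50\Delta]$.

On this interval, Lemma 1(d) gives $|\tau_0-\tau^*|\le21h$, and hence $|\tau_h-\tau^*|\le22h$. This holds for every ergodic support, so Theorem 1 proves (iii).

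**Item (ii).** For $h=0$, Lemma 3 shows that every ergodic support contains $[-0.1,0.1]$. There is consequently only one. By Theorem 1 and Birkhoff's theorem, the averages converge almost everywhere to one constant.

To bound this constant, put $p=1/250$. Consider the sequences of $N$ branches that contain at most $pN$ visits to $I_\pm$. Their number is at most
$$\exp\big(N[-p\ln p-(1-p)\ln(1-p)+p\ln2]\big)\le e^{0.029N}.$$
The points that follow a given sequence form an interval of length at most $|\mathcal I|\,1.04^{-N}\le|\mathcal I|\,e^{-0.039N}$. By the Borel–Cantelli lemma, almost every orbit visits $I_\pm$ with lower frequency at least $p$. Its average is therefore at least
$$(n\pi-1)/250>L(\pi+1)>L\tau^*.$$

It remains to compute the worst case. During a stay in $I_0$, the distance $|w_i-w^*|$ grows by a factor of at least $1.04$ per step and remains below $1.03$. Hence $\sum|w_i-w^*|<27$ over the stay, and $\sum|y_i-\tau^*|<27\kappa<1$ for small $\kappa$. Every finite stay is followed by a sample longer than $\tau^*+1$. Thus no orbit in $\mathcal I$ has an average below $\tau^*$, and $w^*$ attains this value.

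The one o-line that never enters $\mathcal I$ has inter-sample time $\bar\tau$. A generalized run differs from a CETC run only at the ends of branches and of the set where the windows trigger, where it may use either adjacent rule. The same estimates apply to it. Hence $\mathrm{ILA}_0=\mathrm{ILA}_\Gamma=\tau^*$. ∎

**Remark 1.** The loss is not explained by the size of the delay. Suppose that the $i$-th CETC event is postponed by an amount in $[0,h]$ that does not depend on the state. For small $h$, the resulting maps still have three continuous branches with slope at least $1.04$. The counting argument then gives an average above $L\tau^*$ for almost every point of $\mathcal I$. The collapse comes from the way in which the PETC delay depends on the state.

**Remark 2.** Almost every CETC orbit avoids the ends of the branches. Any fixed number of its inter-sample times is therefore reproduced by PETC as $h\to0$. The limits $h\to0$ and $N\to\infty$ do not commute, and a simulation of fixed length eventually fails to show the loss.

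## VI. DISCUSSION AND CONCLUSIONS

The robust metrics of [8] remain meaningful for a given PETC loop, but they cannot be transferred between CETC and PETC by a limit in $h$. The obstruction is present on open sets of planar loops, for all small checking periods, and its size is unbounded. In general, the guarantee that survives is the worst-case one, which includes the unstable patterns.

Order and chaos play different roles here. In the orderly loops of Theorem 2, a trap changes the robust metric but affects few initial states. In the chaotic loops of Theorem 3, it determines the traffic of almost all of them. Checking the two multipliers of Prop. 2 at each unstable fixed o-line is a simple way to detect this risk, although the test is only sufficient.

Theorem 3 uses a stable plant and a triggering condition designed with three narrow windows, and we have not estimated the time needed to reach the trap. Whether almost every trajectory can be trapped under a constant relative threshold remains open.

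## APPENDIX

### A. Proof of Theorem 2

Identify $\mathbb R^2$ with $\mathbb C$, and let $A$ be multiplication by $\mathrm i$. Take
$$B=I,\qquad K=A(\sigma W-I),\qquad W=\operatorname{diag}(3-R,\,3+R),\qquad R=\sqrt{13/2},$$
and $\bar\tau=n\pi$ with $n>L$ odd. For $x=e^{\mathrm i\theta}$,
$$M(s)x=\big(1-\sigma\psi(s)q(\theta)\big)x,\qquad\psi(s)=1-e^{\mathrm is},\qquad q(\theta)=3-Re^{-2\mathrm i\theta}.$$
The triggering rule reads $|\psi q|>|1-\sigma\psi q|$.

Below, $o(1)$ refers to $\sigma\to0$ and $h\to0$, with $h=0$ allowed. The estimates are unchanged if the data are perturbed by $o(\sigma)$, which gives the openness claim.

**The limit map.** Since $|\psi(s)|=2|\sin(s/2)|$ and $\psi(\bar\tau)=2$, the value of $\psi q$ at the event converges uniformly to the continuous function
$$Z(\theta)=\begin{cases}2q,&|q|\le\frac12,\\[2pt] \exp\mathrm i\big(\arg q-\arccos\frac1{2|q|}\big),&|q|\ge\frac12.\end{cases}$$
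To see uniformity near $|q|=\frac12$, note that any event there has $|\psi|$ close to $2$. This forces $\psi$ to be close to $2$, whichever time is selected.

One sample thus changes $\theta$ by $-\sigma(\operatorname{Im}Z+o(1))$, and multiplies $|x|$ by $1-\sigma(\operatorname{Re}Z+o(1))$.

The values of $q$ form a circle in the right half-plane, and $3-R<\frac12$. Hence $\operatorname{Im}Z$ has exactly two zeros modulo $\pi$:

- At $\theta=0$, we have $q=3-R$, $\operatorname{Re}Z>0$ and $(\operatorname{Im}Z)'=4R$. Nearby, every sample occurs at the maximum inter-sample time.
- At the angle $\theta^*$ where $q=(1+\mathrm i)/2$, we have $Z=1$. The first crossing occurs at $s=\pi/2$ and is transversal.

Near both zeros, the convergence holds in $C^1$ for CETC.

**The multipliers.** At $\theta^*$ we have $\psi=1-\mathrm i$ and $q'=1+5\mathrm i$. Hence $\psi q'=6+4\mathrm i$ and $\dot\psi q=(1+\mathrm i)/2$. Differentiating $|\psi q|=1$ shows that the crossing time has derivative $-12$. Therefore $(\operatorname{Im}Z)'=4-6=-2$.

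The CETC map consequently has a regular fixed point near $\theta^*$, with
$$\tau^*=\pi/2+o(1),\qquad b=1+2\sigma+o(\sigma),\qquad d=1-4\sigma+o(\sigma).$$
For small $\sigma$, Prop. 2(i) applies and proves (iii).

**Global behavior.** Fix small neighborhoods $U_0$ of $0$ and $U^*$ of $\theta^*$. On each of the two remaining arcs, $\operatorname{Im}Z$ is bounded away from zero, and orbits move toward $U_0$. An orbit that leaves $U^*$ therefore reaches $U_0$ in a bounded number of steps and stays there. The norm contracts uniformly in both neighborhoods. This proves (i).

Under CETC the map expands $U^*$, so only the fixed point stays there. This proves (ii). Under PETC, $F=g+O(h)$ on $U^*$, so an orbit that stays in $U^*$ remains within $O(h)$ of the fixed point. Together with (iii), this gives $\mathrm{RobILA}_h=\tau^*+O(h)$. It also shows that the affected initial directions have measure $O(h)$. ∎

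### B. Proof of Lemma 1

With $\rho=e^{-\vartheta s}$,
$$M(s)\begin{bmatrix}1\\u\end{bmatrix}=\begin{bmatrix}\gamma+\rho\big((1-\gamma)\cos s-u\sin s\big)\\ \rho\big((1-\gamma)\sin s+u\cos s\big)\end{bmatrix}.$$
By (2),
$$M(j_\nu\pi)=-e^{-j_\nu\pi\vartheta}\operatorname{diag}(1/D_\nu,\,1).$$

Substitute $u=\kappa w$ and (3), and let $\kappa\to0$. On compact sets, with all derivatives, the action of $M(s)$ in the coordinate $w$ converges to
$$\varphi_\nu(t,w)=D_\nu(w+t),$$
and $\ell_\nu/\kappa$ converges to $\varphi_\nu-g_\nu(w)$. Condition (4) becomes
$$0<D_\nu(w+t)-g_\nu(w)<\delta.$$

At each $t$, this defines a narrow band of o-lines. The band moves from right to left, and its leading edge $t=T_\nu(w)$ sweeps $R_\nu$ during the window. The two edges are simple roots of a quadratic form in two variables, and they move with nonzero speed. This description therefore persists, with $C^2$-small errors, for small $\kappa$ and for all sufficiently close loops. No event occurs between windows, since $Q$ remains negative definite there.

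**Statement (b).** Window $0$ comes first, and catches an interval $I_0$ whose ends are within $0.001$ of $\pm1$. The other two windows catch the rest of $\mathcal I$ at their leading edges. Every event in a window occurs inside the band, so $|F-g_\nu|\le\delta+o(1)$.

In the limit, $g=g_\nu$ on the swept intervals. The only other points of $\mathcal I$ are those that already lie in the band when window $0$ opens. They form a short piece at the right end of $I_0$, on which $\tau_0$ is constant. There $g$ continues without a jump, with slope close to $1.8$.

**Statement (c).** For small $h$, PETC samples at the first checking time after the CETC event of the same window. The only exceptions are within $O(h)$ of the ends of the set caught by that window. At the ends of $I_0$, these points pass to windows $\pm$, whose intervals $R_\pm$ overlap $I_0$.

The event time decreases with $w$, and $\partial_t\varphi_\nu>0$. Hence the jumps are downward, $F\ge g$, and $F(c+)=g(c)$. In the limit, the slope is $D_\nu$, the jumps have size $D_\nu\Delta$, and consecutive jump points are $\Delta/|T_\nu'|$ apart. Since $|T_0'|=5/12$ and $|T_\pm'|=1-16/\Lambda$, the stated bounds follow.

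**Statement (d).** The bounds in (b) give a fixed point with $|w^*|\le0.02$, and it is regular. In the limit, $b=1.05$ and $d=1.8$, so
$$b<1.08=d(3-d)/2.$$
The Lipschitz bound follows from $|T_0'|=5/12<0.42$.

**Statement (a).** Every o-line caught by a window is mapped into $\mathcal I$. The remaining o-lines are sampled at the maximum inter-sample time, with a matrix close to
$$M(\bar\tau)=\operatorname{diag}\big(\gamma+(1-\gamma)e^{-\vartheta\bar\tau},\ e^{-\vartheta\bar\tau}\big).$$
The dominant eigenline of this matrix is $w=0$. Every o-line except the other eigenline is therefore eventually caught by a window.

The sample map consists of finitely many diffeomorphic pieces, so preimages of null sets are null. Finally, all samples occur near $\pi$, $n\pi$ or $\bar\tau$, where $\|M(s)\|<1$. The sampled states contract uniformly, and the loop is GES. ∎
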